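# A Sharp Effective-Rank Threshold for Honest Wald Inference in Kernel Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis for random objects reports the natural indirect effect with a Wald interval that pools the estimated variances of two regressions. With one scalar mediator this is Sobel's interval, which undercovers when the pathways are weak. We ask how rich the mediator must be for the interval to be honest, that is, to attain its nominal coverage at every parameter value. In the Gaussian experiment for the two regressions, the answer is governed by an effective rank $r$. Let $t$ be the normal critical value at level $1-\alpha$, and put
$$r_\alpha=\{(t^2+1)^2+2\}/4.$$
We prove that, for all sufficiently small $\alpha$, the interval is honest if and only if $r\ge r_\alpha$, whatever the dimension and spectrum. The condition is necessary at every level, and $r\ge3r_\alpha$ is sufficient whenever $\alpha\le0.05$. For least squares, the 95% interval fails with six or fewer mediators and is honest with fifteen or more. We also find the worst-case error inflation below the threshold and the smallest additive variance correction at small $\alpha$, and we transfer the results to linear and kernel sampling models.

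## 1 Introduction

An indirect effect combines the response of the mediator to the exposure with the response of the outcome to the mediator. Its estimator is therefore bilinear in two estimated quantities, and the standard interval is obtained by the delta method (Sobel, 1982). The gradient of a bilinear form vanishes when both pathways do. Near that point the estimator is not approximately normal, and simulations show that the interval can undercover (MacKinnon et al., 2004; Bei and Navjeevan, 2026).

Our question comes from the Random Object Mediation Analysis (ROMA) of Tan, Li and Xue (2026). They embed a mediator from a metric space in a reproducing kernel Hilbert space (RKHS) and estimate both pathways by ridge regression. Their interval adds the two plug-in variances, so the analyst need not decide which dominates. Its coverage is established in the limit at a fixed distribution, which leaves weak pathways untreated. In ROMA, however, the effective dimension of the mediator is a continuous quantity chosen through the kernel and the penalty. Does a sufficiently large effective dimension make the interval valid at all pathway strengths, and if so, how large must it be?

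Wald statistics at singular points have been studied by Glonek (1993), Drton and Xiao (2016) and Dufour et al. (2025). These works describe or bound the null distribution at the singularity itself. Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) obtain uniform validity by changing to a minimum-distance statistic. The latter paper, the closest to ours, also shows that no regular estimator exists near the singularity. For quadratic forms, Kline et al. (2020) obtain normal limits when the effective rank diverges. To our knowledge, no earlier work shows that a finite effective rank makes the unmodified Wald interval honest, or identifies the rank required. Table 1 compares the guarantees.

*Table 1. Guarantees for inference on an indirect effect.*

| Work | Mediator | Statistic | Guarantee |
|---|---|---|---|
| Drton and Xiao (2016) | Euclidean | Wald | Null law at the singularity |
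| Bei and Navjeevan (2026) | Euclidean | Minimum distance | Uniform coverage |
| Tan et al. (2026) | Object-valued | Wald | Limiting coverage at a fixed law |
| This paper | Object-valued | Wald | Threshold for uniform coverage in the Gaussian experiment |

Our contributions are the following.

- **Honesty at a finite effective rank.** For each $\alpha\le0.05$, an explicit effective rank guarantees coverage of at least $1-\alpha$ at every parameter value, with no remainder term (Theorem 2). This rank is within a factor of three of the necessary one (Theorem 1).
- **The exact threshold.** For small $\alpha$, honesty is equivalent to $r\ge r_\alpha$, where $r_\alpha\sim\log^2(1/\alpha)$. No other feature of the spectrum matters (Theorem 3). Theorem 4 gives the limiting error inflation below the threshold.
- **Correction and testing.** A deficit in rank can be repaired by adding an explicit term of order $n^{-2}$ to the variance (Corollary 1). With an infinite-dimensional mediator, the test of no mediation fails exactly when the interval does (Corollary 2).

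Section 2 defines the interval and the effective rank. Section 3 states the coverage theory, and Section 4 transfers it to sampling models. Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Inferential Framework and Effective Rank

Section 2.1 writes the ROMA interval in bilinear form, and Section 2.2 introduces the experiment in which we evaluate it. Throughout, $\phi$ and $\bar\Phi$ are the standard normal density and upper tail, and $2\bar\Phi(t)=\alpha$.

### 2.1 The Pooled-Variance Interval

Let the exposure $X$ and mediator $M$ have feature maps $\tau_X,\tau_M$ into separable RKHSs $\mathcal X,\mathcal M$. Let $V$ be the outcome, embedded in a Hilbert space. Write $Z=(X,M)$, with feature space $\mathcal X\oplus\mathcal M$, and let $\Pi$ be the projection onto $\mathcal M$. Fix exposures $x,x^*$, an outcome direction $v$ and penalties $\epsilon,\tilde\epsilon$. In terms of the empirical covariance operators of $n$ observations, put
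$$\hat f=(\hat\Sigma_{XX}+\epsilon I)^{-1}\{\tau_X(x)-\tau_X(x^*)\},\qquad \hat\Delta=\hat\Sigma_{MX}\hat f,\qquad \hat\psi=\Pi(\hat\Sigma_{ZZ}+\tilde\epsilon I)^{-1}\hat\Sigma_{ZV}v.$$
In operator form, the ROMA estimator of the natural indirect effect in direction $v$ is $\langle\hat\psi,\hat\Delta\rangle$.

Let $\hat\Sigma_U$ be the residual covariance operator of the mediator regression, and let $\hat\sigma_v^2$ be the estimated residual variance of $\langle V,v\rangle$. Define
$$\hat C_\Delta=\langle\hat f,\hat\Sigma_{XX}\hat f\rangle\hat\Sigma_U,\qquad \hat C_\psi=\hat\sigma_v^2\,\Pi\hat\Sigma_{ZZ}(\hat\Sigma_{ZZ}+\tilde\epsilon I)^{-2}\Pi,$$
and let $\hat\lambda_1^2$ be the largest eigenvalue of $\hat C_\Delta\hat C_\psi$. For $c\ge0$ we study
$$CI_c=\langle\hat\psi,\hat\Delta\rangle\pm t\left\{\frac{\langle\hat C_\psi\hat\Delta,\hat\Delta\rangle+\langle\hat C_\Delta\hat\psi,\hat\psi\rangle}{n}+\frac{c\hat\lambda_1^2}{n^2}\right\}^{1/2}.\tag{1}$$
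The pointwise interval of Tan et al. (2026) is $CI_0$. With one scalar mediator and least squares, $CI_0$ is Sobel's interval and $CI_1$ uses the variance formula of Aroian (1947).

### 2.2 The Gaussian Experiment

**Assumption 1.** The elements $\sqrt n(\hat\Delta-\Delta)$ and $\sqrt n(\hat\psi-\psi)$ are independent and centered Gaussian, where $\Delta,\psi\in\mathcal M$ are unknown. Their covariance operators $C_\Delta,C_\psi$ are known and injective, and replace $\hat C_\Delta,\hat C_\psi$ in (1).

The assumption concerns the two regressions separately. Their inner product may be far from normal.

**Definition 1.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $C_\Delta^{1/2}C_\psi^{1/2}$. The *effective rank* and the *worst-case error* are
$$r=\sum_j\lambda_j^2/\lambda_1^2,\qquad \mathcal E_\alpha=\sup_{\Delta,\psi}P\{\langle\psi,\Delta\rangle\notin CI_c\}.$$
The interval is *honest* if $\mathcal E_\alpha\le\alpha$.

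**Example 1 (Linear kernels).** For least squares with $p$ mediators and homoskedastic errors, $C_\Delta\propto\Sigma_U$ and $C_\psi\propto\Sigma_U^{-1}$. Hence $r=p$, however correlated the mediators are.

**Example 2 (General kernels).** Under weak pathways, $\lambda_j\propto s_j/(s_j+\tilde\epsilon)$, where $s_j$ are the positive eigenvalues of $\Sigma_{MM}$ (Proposition 2). Thus $r$ is a normalized degrees of freedom of the mediator's ridge smoother. It increases as the penalty decreases and does not involve the outcome.

The experiment has a simple canonical form. By rescaling, take $n=1$ and $\lambda_1=1$. The singular value decomposition gives $C_\Delta=\Gamma_1\Gamma_1^*$ and $C_\psi=\Gamma_2\Gamma_2^*$ with $\Gamma_1^*\Gamma_2=\Lambda=\operatorname{diag}(\lambda_j)$, a trace-class operator. Put $A=\Gamma_2^*\Delta$ and $B=\Gamma_1^*\psi$. For independent standard Gaussian sequences $\xi,\zeta$, the estimation error and plug-in variance are
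$$D=\langle B,\xi\rangle+\langle A,\zeta\rangle+\langle\xi,\Lambda\zeta\rangle,\qquad G=\|A+\Lambda\xi\|^2+\|B+\Lambda\zeta\|^2.\tag{2}$$
The noncoverage probability is
$$N=N(A,B)=P\{|D|>t(G+c)^{1/2}\}.$$
Given the other coordinates, $D^2-t^2(G+c)$ is a nonzero polynomial in $(\xi_1,\zeta_1)$. The boundary event therefore has probability zero, and $N$ is continuous on $\ell^2\times\ell^2$. Every finitely supported pair $(A,B)$ is attained, with $\langle\psi,\Delta\rangle=\sum_jA_jB_j/\lambda_j$. Consequently $\mathcal E_\alpha=\sup_{A,B}N(A,B)$.

## 3 Coverage Properties

Assumption 1 is in force throughout this section, and $r_\alpha=\{(t^2+1)^2+2\}/4$. At the 90%, 95% and 99% levels, $r_\alpha$ equals $3.93$, $6.36$ and $15.07$.

### 3.1 Necessary and Sufficient Conditions at a Fixed Level

We first place both pathways along the leading singular direction $e_1$.

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\Lambda$ and $c$. If $A=B=\sigma e_1/\sqrt2$, then, as $\sigma\to\infty$,*
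$$N=\alpha+t\phi(t)\,\frac{r_\alpha-r-c}{\sigma^2}+O(\sigma^{-3}).$$
*Hence $\mathcal E_\alpha\ge\alpha$ always, and $CI_c$ is not honest if $r+c<r_\alpha$.*

Expansions of this type are classical for nonlinear Wald statistics (Phillips and Park, 1988). They say nothing about weak or moderate pathways. The next result covers all of them.

**Theorem 2.** *If $\alpha\le0.05$ and $r+c\ge3r_\alpha$, then $CI_c$ is honest. For $\alpha=0.05$, it suffices that $r+c\ge15$.*

**Remark 1.** Two effects compete. With $\sigma^2=\|A\|^2+\|B\|^2$, we have $\operatorname{var}D=\sigma^2+r$ but $EG=\sigma^2+2r$. The plug-in variance counts the quadratic term twice, as the jackknife does (Efron and Stein, 1981). On the other hand, skewness and the dependence between $D$ and $G$ shift the acceptance region by up to about $(t^2+1)/(2\sigma)$. The threshold is the rank at which the surplus variance pays for this shift.

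### 3.2 The Exact Threshold

For small $\alpha$, the necessary condition is also sufficient, including the case of equality.

**Theorem 3.** *There is a universal $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$, every pair $(C_\Delta,C_\psi)$ and every $c\ge0$,*
$$CI_c\text{ is honest}\iff r+c\ge r_\alpha.$$

The same analysis measures the failure below the threshold.

**Theorem 4.** *Let $\alpha\to0$, and let the covariance operators and $c$ vary so that $(r+c)/r_\alpha\to\varrho\in(0,\infty)$. Then*
$$\mathcal E_\alpha/\alpha\to\max_{y\ge0}e^{-\varrho y^2/2}\cosh y.$$

The limit equals one for $\varrho\ge1$ and exceeds one for $\varrho<1$. It is always at least $e^{1/(2\varrho)}/2$.

**Remark 2.** With one mediator and $c=0$, the failure is severe. Take $A=B=\sqrt2$. The interval misses whenever the two standardized estimates lie in the open disc about the origin whose radius $R$ solves $2-R^2/2=tR$. This disc has probability asymptotic to $2e^{-2}/t^2$. Hence $\mathcal E_\alpha\ge\{e^{-2}+o(1)\}/\log(1/\alpha)$.

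### 3.3 Variance Correction and the Test of No Mediation

The theorems involve $r$ and $c$ only through their sum, so they also show how to repair a low-rank interval.

**Corollary 1.** *For $\alpha\le\alpha_0$, the smallest $c\ge0$ making $CI_c$ honest is $(r_\alpha-r)_+$. The choice $c=(3r_\alpha-r)_+$ is honest for every $\alpha\le0.05$, and $c=(15-r)_+$ is honest for $\alpha=0.05$.*

The added variance is of order $n^{-2}$, so the first-order length is unchanged at every fixed $(\Delta,\psi)\ne0$.

For a scalar outcome, the global test of Tan et al. (2026) rejects when $0\notin CI_0$. With one mediator this test is conservative even though the interval is not honest. That protection disappears in infinite dimensions.

**Corollary 2.** *If $\dim\mathcal M=\infty$, the test of $\langle\psi,\Delta\rangle=0$ that rejects when $0\notin CI_c$ has size exactly $\mathcal E_\alpha$. Thus Theorems 1–4 also describe its size.*

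## 4 Asymptotic Properties

We now drop Assumption 1 and use the estimated covariance operators in (1). For linear kernels, the transfer is uniform over all regression coefficients.

**Proposition 1.** *Let $M=aX+U\in\mathbb R^p$ and $\langle V,v\rangle=\gamma X+b^\top M+W$, with $X$ scalar. Suppose that $X,U,W$ are independent, with fixed laws and finite nonsingular covariances. Use linear kernels, $\epsilon=\tilde\epsilon=0$ and $x\ne x^*$. Then*
$$\sup_{a,b,\gamma}P\{b^\top a(x-x^*)\notin CI_c\}\to\mathcal E_\alpha\qquad(n\to\infty),$$
*where $\mathcal E_\alpha$ is computed with $\Lambda=I_p$.*

In particular, the usual 95% interval for the total indirect effect is asymptotically uniformly valid for $p\ge15$, and is not for $p\le6$.

For general kernels we consider weak pathways. Let $X,M,V$ be independent under $P_0$. For bounded functions $g_1,\dots,g_4$ centered under $P_0$, define
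$$\frac{dP_n}{dP_0}=\{1+n^{-1/2}g_1(X)g_2(M)\}\{1+n^{-1/2}g_3(M)g_4(V)\}.$$
Under $P_n$, the variables form a Markov chain $X\to M\to V$. Let $f,\Delta_n,\psi_n$ be the population versions of $\hat f,\hat\Delta,\hat\psi$, with the same penalties.

**Proposition 2.** *Suppose that the kernels are bounded, the penalties are fixed and positive, and $\Sigma_{MM}\neq0$. Suppose also that $\operatorname{var}f(X)>0$ and $0<\operatorname{var}\langle V,v\rangle<\infty$ under $P_0$. Then*
$$\sup_{g_1,\dots,g_4}\ \lim_{n\to\infty}P_n\{\langle\psi_n,\Delta_n\rangle\notin CI_c\}=\mathcal E_\alpha,$$
*where $\mathcal E_\alpha$ is computed with $\lambda_j\propto s_j/(s_j+\tilde\epsilon)$.*

The target in Proposition 2 is the penalized indirect effect. Regularization bias is a separate matter, which we do not address.

## 5 Conclusion

A mediator of sufficiently large effective rank makes the Wald interval for the indirect effect honest, even where the estimator is nonregular. For small $\alpha$, the rank required is exactly $\{(t^2+1)^2+2\}/4$.

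Our proof does not give a numerical value of $\alpha_0$. At the 95% level it places the threshold between $6.36$ and $15$. We conjecture that the lower value is correct, so that seven mediators suffice, but have not proved this. The norm-based global test for Hilbert-valued outcomes is also left open.

## Supplementary Material

We work in the canonical form (2), with $\lambda_1=1$. Auxiliary symbols in Section S1 are local to it. We use two classical inequalities:

- *Anderson's inequality:* translating a centered Gaussian element cannot increase the probability of a ball centered at the origin (Anderson, 1955).
- *Chebyshev's association inequality:* a nondecreasing and a nonincreasing function of one random variable have nonpositive covariance.

For Gaussian concentration, the Gaussian Poincaré inequality and sub-gamma tail bounds, see Boucheron et al. (2013).

### S1 Proof of Theorem 2

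We bound the error in a one-dimensional problem, reduce (2) to that problem, and then average.

Here $t\ge t_0=1.95996\ldots$. Put $m(x)=x\phi(x)/\bar\Phi(x)$, $m=m(t)$ and $\theta=m/2$. The function $m(\cdot)$ is increasing, $m_0=m(t_0)=4.582\ldots$, and Mills' inequality gives $m\le t^2+1$. The logarithmic derivative of $x^m\bar\Phi(x)$ is $\{m-m(x)\}/x$, so
$$2\bar\Phi(x)\le\alpha(t/x)^m\qquad(x>0).\tag{S1}$$
As a function of $t$, the right side has logarithmic derivative $m'(t)\log(t/x)$. Since $0.05\,t_0^{m_0}>1.09$,
$$\alpha(t/x)^m\ge1.09\,x^{-m_0}\qquad(0<x\le t_0).\tag{S2}$$

**Lemma S1.** *If $s\ge t$ and $b\ge0$, then*
$$\bar\Phi(s-b)+\bar\Phi(s+b)\le\alpha\{t^2(1+b^2)/s^2\}^\theta.$$

*Proof.* Call the left side $J$ and put $\tau=s/\sqrt{1+b^2}$. The right side is $\alpha(t/\tau)^m$. If $\tau\le1$, it exceeds one by (S2).

Suppose that $\tau\ge\sqrt3$. By (S1), it suffices to show $J\le2\bar\Phi(\tau)$. Kaplan and Liu (2025) obtained this inequality numerically, and we include a proof for completeness. Fix $\tau$ and write $b=\tan u$, $s=\tau\sec u$. Then
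$$\frac{dJ}{du}=-\sec^2u\ \phi(s-b)\{\tau\sin u-1+e^{-2sb}(\tau\sin u+1)\}.$$
This is negative if $\tau\sin u\ge1$. Otherwise it is nonpositive provided that
$$\operatorname{artanh}(\tau\sin u)\ge sb=\frac{\tau\sin u}{1-\sin^2u}.$$
That inequality holds term by term in the power series, because $\tau^{2j}\ge3^j\ge2j+1$.

Finally, let $1<\tau<\sqrt3$ and $p=\sqrt{\tau^2-1}$. Minimizing over $b$ gives $s-b\ge p$. Since $s\ge t_0$, we also have $b>0.529$ and $\bar\Phi(s+b)<0.0065$. Therefore
$$\tau^{m_0}J\le(1+p^2)^{m_0/2}\bar\Phi(p)+0.081.$$
The first term is below $0.92$ on $[0,0.55]$, using $\bar\Phi\le1/2$. It increases on $[0.55,\sqrt2]$, where $m_0p/(1+p^2)>1.9>\phi(p)/\bar\Phi(p)$, and it is below $0.98$ at $\sqrt2$. Thus $\tau^{m_0}J<1.09$, and (S2) applies. ∎

**Lemma S2.** *Let $\sigma,w\in\mathbb R$, $|h|\le1$ and $K>0$. Put $\delta=(t^2+w^2)/2$ and $\nu=\sigma^2+h^2t^2/4$. For standard normal $x$,*
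$$P\Big[\big|\sigma x+\tfrac h2(x^2-w^2)\big|>t\{(\sigma+hx)^2+K\}^{1/2}\Big]\le\alpha\,\frac{\nu+K(h^2\delta^2/K)^\theta}{\nu+K}.\tag{S3}$$

*Proof.* For $h=0$, use (S1). Otherwise, sign changes and the substitution $(\sigma,K)\mapsto(\sigma/|h|,K/h^2)$ reduce the claim to $h=1$ and $\sigma\ge0$. Call the probability $\pi$, and put $\rho=(\nu+\delta^2)/(\nu+K)$. By convexity, the right side of (S3) is at least $\alpha\rho^\theta$. It is also at least $\alpha\nu/(\nu+K)$. We bound $\pi$ by one of these two quantities.

Call $x$ *accepted* if the inequality inside the probability fails. If $x=0$ is not accepted, then $w^2/2>t(\sigma^2+K)^{1/2}$, so $\delta^2>t^2(\nu+K)$. In that case $\alpha\rho^\theta>\alpha t^m>1$. Assume from now on that $0$ is accepted.

Put $S^2=\sigma^2+w^2+t^2+K$ and $R^2=(\sigma+x)^2+K$, with $R,S>0$. Acceptance means $|R^2-S^2+t^2|\le2tR$, or equivalently $|R-S|\le t$. Thus the accepted points are those with
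$$U_-\le(\sigma+x)^2\le U_+,\qquad U_\pm=(S\pm t)^2-K.$$
Let $x_+=\sqrt{U_+}-\sigma>0$. When $U_->0$, define $b,s$ by $\sqrt{U_\pm}=\sigma+b\pm s$. Then $[b-s,b+s]$ is accepted and $|b|\le s$.

*Case 1: either $U_-\le0$, or $U_->0$ and $b\le0$.* The interval $[-x_+,x_+]$ is accepted. The boundary equation at $x_+$ implies
$$x_+(\sigma+x_+/2)\ge t\{(\sigma+x_+/2)^2+K\}^{1/2}.$$
With $\chi=x_+^2/t^2$, this inequality and Cauchy–Schwarz give
$$K\le(\chi-1)(\sigma+t\sqrt\chi/2)^2\le(\chi^2-1)\nu.$$
By (S1) and $\theta\ge2$, we get $\pi\le\alpha\chi^{-2}\le\alpha\nu/(\nu+K)$.

*Case 2: $U_->0$ and $0<b\le s$.* The definitions give $(\sigma+b)^2+s^2=\sigma^2+w^2+2t^2$ and $(\sigma+b)s=St$. Hence
$$(s^2-t^2)\{(\sigma+b)^2-t^2\}=t^2K.$$
The two factors have nonnegative sum, so both are positive. With $\kappa=s^2/t^2-1>0$ and $d=\sigma b+b^2/2$, these identities read
$$K=\kappa(\sigma^2+2d-t^2),\qquad\delta=d+t^2\kappa/2.$$
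By Lemma S1, it suffices to prove $(1+b^2)/(1+\kappa)\le\rho$. Equivalently, we need
$$I:=(1+\kappa)(\nu+\delta^2)-(1+b^2)(\nu+K)\ge0.$$
Substituting $\sigma^2b^2=(d-b^2/2)^2$ yields
$$I=d\{\kappa(s^2-b^2)+b^2-2\kappa\}+\tfrac14(1+\kappa)(t^4\kappa^2-b^4)+t^2\{\kappa(1+b^2)+\tfrac14(\kappa-b^2)\}.$$
If $b^2\le2\kappa$, then $s^2\ge2+b^2$ and all three terms are nonnegative.

If $b^2>2\kappa$, the coefficient of $d$ is at least $b^2-2\kappa>0$. Also $d\ge b^2/2$, and $\delta\ge t^2/2$ gives $d\ge t^2(1-\kappa)/2$. Averaging these bounds gives $d\ge\{b^2+t^2(1-\kappa)\}/4$, and therefore
$$4I\ge\kappa\{(3t^2-2)b^2+3t^2+2t^2\kappa+t^2\kappa s^2-b^4\}.$$
This is positive because $b^4\le b^2s^2\le t^2b^2+t^2\kappa s^2$. ∎

The next lemma removes all but two Gaussian coordinates and retains the surplus variance as an independent variable.

**Lemma S3.** *The probability $N$ is at most a mixture of probabilities*
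$$P\Big[\big|(\sigma+kw)x+\tfrac h2(x^2-w^2)\big|>t\{(\sigma+kw+hx)^2+K\}^{1/2}\Big].\tag{S4}$$
*In each of them, $\sigma,h,k$ are constants with $h^2+k^2\le1$, the variables $x,w,K$ are independent, $x$ and $w$ are standard normal, and $K\ge0$ satisfies*
$$Ee^{-uK}\le(1+2u)^{-(r+c-2)/2}\qquad(u\ge0).\tag{S5}$$

*Proof.* If necessary, append a coordinate with $\lambda_j=A_j=B_j=0$, so that the dimension is at least two. Choose a unit vector $e$ with $A=\|A\|e$, and write $\zeta=\zeta_0e+\zeta'$ with $\zeta'\perp e$. Condition on $\zeta'$ and put $B'=B+\Lambda\zeta'$. Then
$$D=\langle B',\xi\rangle+\zeta_0\{\|A\|+\langle\Lambda e,\xi\rangle\}.$$
Choose a plane containing $B'$ and $\Lambda e$. Let $\xi_\parallel$ and $\xi_\perp$ be the components of $\xi$ in and orthogonal to that plane. Now $D$ is a quadratic polynomial in the three variables $(\xi_\parallel,\zeta_0)$. It has no constant term, and its Hessian has eigenvalues $\pm\|\Lambda e\|$ and $0$.

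Let $G_3$ be the squared norm of its gradient, and let $P_e$ project onto $e^\perp$. Since $\Lambda\xi_\perp\perp e$,
$$G=G_3+\|P_e\Lambda\xi_\parallel+\Lambda\xi_\perp\|^2.$$
Apply Anderson's inequality conditionally on the three variables. Replacing $G+c$ by $G_3+K$, where $K=c+\|\Lambda\xi_\perp\|^2$, cannot decrease the noncoverage probability.

The variable $K-c$ is a weighted sum of independent $\chi_1^2$ variables. Its weights lie in $[0,1]$ and sum to at least $r-2$. Now (S5) follows from $1+2u\mu\ge(1+2u)^\mu$ for $\mu\in[0,1]$, together with $e^{2u}\ge1+2u$.

Take a plane in $\mathbb R^3$ orthogonal to the linear coefficient of $D$. By eigenvalue interlacing, it contains a unit vector on which the Hessian form vanishes. Condition on the Gaussian coordinate along this vector. In the remaining two coordinates, $D$ still has no constant term, and its Hessian has trace zero and norm at most one. After a rotation,
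$$D=\sigma x+\tfrac12(hx^2+2kxw-hw^2),\qquad h^2+k^2\le1.$$
Finally, $G_3\ge(\partial_xD)^2$. ∎

*Proof of Theorem 2.* Put $\bar K=3r_\alpha-2$ for the first assertion and $\bar K=13$ for the second. Then (S5) holds with exponent $-\bar K/2$. For $\gamma\in\{1/2,\theta\}$, integration against $u^{\gamma-1}/\Gamma(\gamma)$ gives
$$EK^{-\gamma}\le\frac{\Gamma(\bar K/2-\gamma)}{2^\gamma\Gamma(\bar K/2)}\le\{(\bar K-1)(\bar K-1-2\gamma)\}^{-\gamma/2}.\tag{S6}$$
The second inequality uses $(\log\Gamma)'(y)\ge\log(y-1/2)$ and concavity of the logarithm. In particular, $\ell=EK^{-1/2}\le(\bar K-2)^{-1/2}$.

Define
$$L(u)=E\frac{K}{u^2+h^2t^2/4+K},\qquad F(w)=\Big\{\frac{|h|(t^2+w^2)}2\Big\}^mEK^{-\theta}-1.$$
Apply Lemma S2 given $(w,K)$, with $\sigma+kw$ in place of $\sigma$. The bound (S3) equals $\alpha$ plus $\alpha$ times the product of $K/(\nu+K)$ and $(h^2\delta^2/K)^\theta-1$. The first factor is nondecreasing in $K$ and the second is nonincreasing. By association, (S4) is at most
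$$\alpha+\alpha E\{L(\sigma+kw)F(|w|)\}.\tag{S7}$$

The derivative in $u$ of the fraction defining $L$ is bounded in absolute value by $K^{-1/2}$ times that fraction. Association again gives $|L'|\le\ell L$. With $\mu=|k|\ell$, the function
$$e^{-\mu w}\{L(\sigma+kw)+L(\sigma-kw)\}$$
is therefore nonincreasing on $w\ge0$, while $F$ is nondecreasing there.

Apply association under the law on $w>0$ with density proportional to $e^{\mu w}\phi(w)$. The expectation in (S7) is nonpositive if $F$ has nonpositive mean under this law. The law is that of $N(\mu,1)$ conditioned to be positive, which is stochastically smaller than $\mu+|w|$. It thus suffices to show $EF(\mu+|w|)\le0$.

Put $\beta=\ell/t$. Since $\delta=(t^2+w^2)/2\ge\max(t|w|,t^2/2)$,
$$\tfrac12|h|\{t^2+(\mu+|w|)^2\}\le\delta|h|(1+|k|\beta+k^2\beta^2)\le\delta(1+\beta^2).$$
The last step uses $|h|+|k|\beta\le1+\beta^2/2$ and $|h|k^2\le1/2$. By (S6), the interval is honest as soon as
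$$\Big\{1+\frac1{t^2(\bar K-2)}\Big\}^2(E\delta^m)^{2/m}\le\{(\bar K-1)(\bar K-1-m)\}^{1/2}.\tag{S8}$$

For $\alpha=0.05$, the normal moments give $E\delta^4<65.36$ and $E\delta^5<275.05$. Log-convexity of moments then gives $(E\delta^m)^{2/m}<8.94$. With $\bar K=13$, the left side of (S8) is below $9.38$ and the right side exceeds $9.43$.

For general $\alpha\le0.05$, put $T=t^2+1>4.841$, so that $m\le T$. The bound $\delta^T\le\{T/(0.85e)\}^Te^{0.85\delta}$ gives
$$(E\delta^m)^{2/m}\le(E\delta^T)^{2/T}\le\frac{T^2e^{-1.15}}{0.85^2}\Big(\frac{e^{-0.85}}{0.15}\Big)^{1/T}<0.545\,T^2.$$
Here $\bar K=3T^2/4-1/2>17$, so the left side of (S8) is below $0.565\,T^2$. Also $\bar K-1>0.685\,T^2$ and $\bar K-1-m>0.479\,T^2$, so the right side exceeds $0.572\,T^2$. ∎

### S2 Proof of Theorem 1

We derive the expansion in an arbitrary direction, since Theorem 3 needs it. Write $z=(\xi,\zeta)$ and $(B,A)=\sigma\mathbf n$, with $\|\mathbf n\|=1$ and $\sigma\ge0$. Put
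$$H=\begin{pmatrix}0&\Lambda\\\Lambda&0\end{pmatrix},\qquad\text{so that}\qquad D=\sigma\langle\mathbf n,z\rangle+\tfrac12\langle z,Hz\rangle,\quad G=\|\sigma\mathbf n+Hz\|^2.$$
Let $\Pi_0$ project onto $\mathbf n^\perp$, and decompose $z=x\mathbf n+z'$. Define
$$h=\langle\mathbf n,H\mathbf n\rangle,\qquad k=\Pi_0H\mathbf n,\qquad H'=\Pi_0H\Pi_0,$$
$$a=\langle k,z'\rangle,\qquad Q=\langle z',H'z'\rangle,\qquad S=\|H'z'\|^2+c.$$
Then $h^2+\|k\|^2\le1$, $\operatorname{tr}H'=-h$, and $F:=\operatorname{tr}H'^2=2r-h^2-2\|k\|^2$. Moreover,
$$D=(\sigma+a)x+\tfrac12(hx^2+Q),\qquad G+c=(\sigma+a+hx)^2+S(x),$$
where $S(x)=S+2x\langle k,H'z'\rangle+x^2\|k\|^2$ and $|\langle k,H'z'\rangle|\le\sqrt S$.

With $\varepsilon=1/\sigma$ and $\varepsilon'=\varepsilon/(1+\varepsilon a)$, the upper boundary of the acceptance region solves
$$x+\tfrac12\varepsilon'(hx^2+Q)=t\{(1+\varepsilon'hx)^2+\varepsilon'^2S(x)\}^{1/2}.\tag{S9}$$
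Write $x_*(\varepsilon,z')$ for its root in $|x-t|<t$, whose existence and uniqueness we verify below. The lower boundary is $-x_*(-\varepsilon,-z')$.

The function $(G+c)^{1/2}$ is $1$-Lipschitz in $x$. If $\sigma\ge32+2t^2$ and $|a|\le\sigma/4$, both functions $D\pm t(G+c)^{1/2}$ are therefore strictly increasing on $|x|\le\sqrt{2\sigma}$. Let $\mathcal G$ be an event depending on $z'$, symmetric under $z'\mapsto-z'$, on which $|a|\le\sigma/4$ and the roots exist. Then
$$N=E[\bar\Phi\{x_*(\varepsilon,z')\}+\bar\Phi\{x_*(-\varepsilon,z')\};\mathcal G]+O\{P(\mathcal G^c)+e^{-\sigma}\}.\tag{S10}$$

Now fix $t$ and put $Z_0=1+|a|+|Q|+\sqrt S$, which has all moments. Let $b_t>0$ be a sufficiently small constant. For complex $|\varepsilon|\le b_t/Z_0$, Rouché's theorem gives a unique root of (S9) in $|x-t|<t$. The root is analytic in $\varepsilon$ and real for real $\varepsilon$. Matching powers gives
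$$x_*=t+\varepsilon x_1+\varepsilon^2\{tS(t)/2-ax_1\}+\cdots,\qquad x_1=(ht^2-Q)/2.$$
The coefficient of $\varepsilon^2$ in $\bar\Phi(x_*)$ is $\phi(t)\{tx_1^2/2-tS(t)/2+ax_1\}$. We have
$$Ex_1^2=\tfrac14\{h^2(t^2+1)^2+2F\},\qquad ES(t)=F+c+t^2\|k\|^2,\qquad E(ax_1)=0.$$
The mean of that coefficient is therefore exactly
$$\tfrac12t\phi(t)\{h^2r_\alpha-(t^2-1)\|k\|^2-r-c\}.\tag{S11}$$

On $\mathcal G=\{Z_0\le b_t\sigma/2\}$, Cauchy's estimate bounds the Taylor remainder by $O(Z_0^3\sigma^{-3})$. Removing the restriction to $\mathcal G$ costs $O(\sigma^{-3})$, and the linear terms cancel in (S10). For the direction in Theorem 1, $h=1$ and $k=0$. ∎

### S3 Proofs of Theorems 3 and 4

Keep the notation of Section S2. Let $t\to\infty$ while $\varrho=4(r+c)/t^4$ stays in a compact subset of $(0,\infty)$. All estimates are uniform in the remaining parameters. Put $y=t^3/(2\sigma)\in(0,\infty]$.

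**Lemma S4.** *Under these conditions:*

*(i) For $y\ge t^{1/4}$, $N=o(\alpha)$.*

*(ii) For $y\le t^{1/4}$,*
$$N/\alpha\le\{1+o(1)\}e^{-\varrho y^2/2}\cosh(hy)+o(1).$$
*For bounded $y$, $N/\alpha=e^{-\varrho y^2/2}\cosh(hy)+o(1)$.*

*(iii) For $y\le1$, $N/\alpha=1+\beta_2y^2+\beta_4y^4+O(y^6)$, where*
$$\beta_2=\frac{4\phi(t)}{\alpha t^5}\{h^2r_\alpha-(t^2-1)\|k\|^2-r-c\}=\frac{h^2-\varrho}2+o(1),$$
$$\beta_4=\frac{h^4}{24}-\frac{h^2\varrho}4+\frac{\varrho^2}8+o(1).$$

*Proof. Step 1: weak signals.* In (i), $\sigma\le t^{11/4}/2$. Put $\nu=\sigma^2+r=O(t^{11/2})$. We have
$$G=(\sigma+\langle H\mathbf n,z\rangle)^2+\|\Pi_0Hz\|^2,$$
and the Poincaré inequality gives $(E\|\Pi_0Hz\|)^2\ge2r-2$. Apply Gaussian concentration with deviation $2t$ to $\langle H\mathbf n,z\rangle$ and $\|\Pi_0Hz\|$. Outside an event of probability $3e^{-2t^2}$,
$$G+c\ge\sigma^2+2r+c-4t\sigma-4t\sqrt{2r}-2=\nu+\varrho t^4/4-O(t^{15/4}).$$
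Diagonalizing $H$ gives $\log Ee^{\pm uD}\le\nu u^2/\{2(1-u)\}$ for $0<u<1$. Hence $P(|D|>\sqrt{2\nu L}+L)\le2e^{-L}$ for $L>0$. For $L=t^2/2+t^{1/4}$,
$$(\sqrt{2\nu L}+L)^2=t^2\{\nu+O(t^{15/4})\}.$$
Thus $N\le2e^{-L}+3e^{-2t^2}=o(\alpha)$ for large $t$, proving (i).

*Step 2: the boundary.* Let $y\le t^{1/4}$, and put
$$q=Q/t^2,\qquad s=2S/t^4,\qquad\Xi=1+\sqrt s+(|q|+|a|)/t.$$
Since $F+c=O(t^4)$, the same tail bounds give a constant $C_0\ge1$ with $P(\Xi>C_0u)=O(e^{-2t^2u})$ for $u\ge1$. Take $\mathcal G=\{y\Xi\le C_0t^{1/4}\}$. On this event $|a|\le\sigma/4$ for large $t$. Because $t^{9/4}/y\ge t^2$,
$$P(\mathcal G^c)+e^{-\sigma}=O\{\exp(-2t^{9/4}/y)\}=O(\alpha y^6t^{-13}).$$

Consider (S9) with $\varepsilon=2\eta/t^3$, for complex $\eta$ satisfying $|\eta|\Xi\le C_0t^{1/4}$. On $|x-t|\le t$,
$$\varepsilon'=\varepsilon\{1+O(t^{-7/4})\},\qquad\varepsilon'x=O(t^{-7/4}),$$
$$\varepsilon'^2S(x)=2\eta^2s/t^2+O(t^{-5/2})=O(t^{-3/2}).$$
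Expanding the square root turns (S9) into
$$x-t=\tfrac12\varepsilon'\{ht^2-h(x-t)^2-Q\}+\eta^2s/t+O(t^{-3/2}).$$
The right side is $O(t^{1/4})$. By Rouché's theorem there is a unique root in the disc, analytic in $\eta$, and it satisfies $x_*-t=O(t^{1/4})$. Substituting this bound back gives
$$t(x_*-t)=\omega(\eta)+O(t^{-1/2}),\qquad\omega(\eta)=(h-q)\eta+s\eta^2.$$
The expansion $\bar\Phi(x)=x^{-1}\phi(x)\{1+O(|x|^{-2})\}$ holds uniformly for $|\arg x|\le\pi/4$. Therefore
$$\Psi(\eta):=\frac{\bar\Phi(x_*)}{\bar\Phi(t)}=\exp\Big\{-\omega(\eta)-\frac{\omega(\eta)^2}{2t^2}\Big\}\{1+O(t^{-1/2})\},\tag{S12}$$
and (S10) becomes
$$N/\alpha=\tfrac12E[\Psi(y)+\Psi(-y);\mathcal G]+O(y^6t^{-13}).\tag{S13}$$

*Step 3: moderate signals.* Let $\mu_i\in[-1,1]$ be the eigenvalues of $H'$, and put $u=\pm y/t^2$. Then
$$\log Ee^{\pm qy-sy^2}=-2u^2c-\tfrac12\sum_i\log(1-2u\mu_i+4u^2\mu_i^2)=-uh-u^2(F+2c)+O(|u|^3F).$$
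Consequently, uniformly for $y\le t^{1/4}$,
$$Ee^{-\omega(\pm y)}=\exp\{\mp hy-\varrho y^2/2+o(1)\}.$$
Dropping the nonpositive term $-\omega^2/(2t^2)$ in (S12) proves the inequality in (ii).

For bounded $y$, the same product formula gives $Ee^{-2\omega(\pm y)}=O(1)$. Also $\omega(\pm y)^2/t^2\to0$ in probability and $P(\mathcal G)\to1$. Uniform integrability gives the equality in (ii).

*Step 4: strong signals.* The variable $q$ has mean $O(t^{-2})$, variance $4r/t^4+o(1)$, and $j$th cumulant $O(t^{4-2j})$ for $j\ge3$. Moreover, $s-(4r+2c)/t^4\to0$ in every $L^p$. In particular, each moment of $Z_1=1+|q|+|a|+\sqrt s$ is bounded uniformly.

On $|\eta|\le1/Z_1$ we have $|\omega|\le2$, so $\Psi=e^{-\omega}+O(t^{-1/2})$. Write $\Psi(\eta)=\sum_j\gamma_j\eta^j$, where $\gamma_0=1$. Cauchy's estimates give $|\gamma_j|\le CZ_1^j$ and
$$\gamma_4=\tfrac1{24}(h-q)^4-\tfrac12(h-q)^2s+\tfrac12s^2+O(Z_1^4t^{-1/2}).$$
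On $\{yZ_1\le1/2\}\subset\mathcal G$, it follows that
$$\tfrac12\{\Psi(y)+\Psi(-y)\}=1+\gamma_2y^2+\gamma_4y^4+O(Z_1^6y^6).$$

The rest of $\mathcal G$ contributes $O(y^6)$ to (S13). This follows from Cauchy–Schwarz, the second-moment bound in Step 3, and $P(yZ_1>1/2)=O(y^{12})$. Extending the expectations of the three polynomial terms to the whole space also costs $O(y^6)$.

Thus the expansion in (iii) holds with $\beta_j=E\gamma_j$. The exact formula for $\beta_2$ follows from (S11), and its limit from $\phi(t)/\alpha\sim t/2$. The limit of $\beta_4$ follows from the moments of $q$ and $s$ above. ∎

*Proof of Theorem 4.* Since $r_\alpha\sim t^4/4$, parts (i) and (ii) of Lemma S4 give the upper bound. For the lower bound, take $h=1$ and fix $y>0$ in (ii), and then take the supremum over $y$. ∎

*Proof of Theorem 3.* Necessity is Theorem 1. Suppose that sufficiency fails along a sequence $\alpha\to0$. By Theorem 2, there are parameters along this sequence with $r_\alpha\le r+c<3r_\alpha$ and $N>\alpha$.

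Pass to a subsequence on which $h$, $\varrho$ and $y$ converge, allowing $y\to\infty$, and use the same symbols for the limits. Then $h^2\le1\le\varrho$. Lemma S4 covers every possibility:

- If $y=\infty$, then $N/\alpha\to0$.
- If $0<y<\infty$, then $N/\alpha\to e^{-\varrho y^2/2}\cosh(hy)<1$.
- If $y=0$ and $h^2<\varrho$, then $\beta_2$ has a negative limit and $\beta_4$ is bounded.
- If $y=0$ and $h^2=\varrho=1$, then $\beta_4\to-1/12$. The exact formula for $\beta_2$ gives $\beta_2\le0$ all along the sequence, because $r+c\ge r_\alpha$.

In each case $N<\alpha$ eventually, which is a contradiction. ∎

### S4 Proofs of the Corollaries and Propositions

Corollary 1 follows directly from Theorems 2 and 3.

*Proof of Corollary 2.* The size is at most $\mathcal E_\alpha$. For the converse, take finitely supported $(A,B)$ and put $u=\sum_iA_iB_i/\lambda_i$. For $j$ outside the support, set
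$$A_j=(|u|\lambda_j)^{1/2},\qquad B_j=-\operatorname{sign}(u)A_j.$$
The new pair satisfies the null hypothesis. It converges to $(A,B)$ as $j\to\infty$, since $\lambda_j\to0$. Null pairs are therefore dense, and continuity of $N$ completes the proof. ∎

*Proof of Proposition 1.* The errors $\sqrt n(\hat\Delta-\Delta)$ and $\sqrt n(\hat\psi-\psi)$, and the operators $\hat C_\Delta,\hat C_\psi$, do not depend on $(a,b,\gamma)$. After centering $X,U,W$, the influence functions of the two errors are linear in $XU$ and $UW$, which are uncorrelated. The errors thus converge to independent Gaussians with covariances
$$C_\Delta=(x-x^*)^2\Sigma_U/\operatorname{var}X,\qquad C_\psi=(\operatorname{var}W)\Sigma_U^{-1},$$
and both covariances are consistently estimated.

Take any sequence of coefficients. Along a subsequence, $\sqrt n(\Delta,\psi)$ either converges, or diverges in norm with convergent direction. In the first case, the noncoverage probability tends to the corresponding value of $N$. In the second, the linear terms dominate and it tends to $\alpha\le\mathcal E_\alpha$. Every parameter of the Gaussian experiment arises in the first case, which gives the matching lower bound. ∎

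*Proof of Proposition 2.* The sampling laws under $P_n$ are contiguous to those under $P_0$. Hence, in probability,
$$\hat\Sigma_{ZZ}\to\Sigma_{XX}\oplus\Sigma_{MM},\qquad\hat\Sigma_U\to\Sigma_{MM},\qquad\hat\sigma_v^2\to\sigma_v^2=\operatorname{var}\langle V,v\rangle,$$
with the operators converging in norm. The Hilbert-space central limit theorem and Le Cam's third lemma show that $\sqrt n(\hat\Delta,\hat\psi)$ has a Gaussian limit. With expectations under $P_0$, its two means are
$$E\{g_1(X)f(X)\}\,E\{g_2(M)\tau_M(M)\},\qquad E\{g_4(V)\langle V,v\rangle\}\,(\Sigma_{MM}+\tilde\epsilon I)^{-1}E\{g_3(M)\tau_M(M)\}.$$
These are also the limits of $\sqrt n\Delta_n$ and $\sqrt n\psi_n$.

The two components are independent because $V$ is independent of $(X,M)$ under $P_0$. Their covariances are
$$C_\Delta=\operatorname{var}\{f(X)\}\Sigma_{MM},\qquad C_\psi=\sigma_v^2\Sigma_{MM}(\Sigma_{MM}+\tilde\epsilon I)^{-2}.$$
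On the closure of the range of $\Sigma_{MM}$, this is the Gaussian experiment with $\lambda_j\propto s_j/(s_j+\tilde\epsilon)$. The boundary event has probability zero, so the noncoverage probabilities converge.

Finally, $g_1$ and $g_4$ can be chosen to make the two scalar factors nonzero. Taking $g_2$ and $g_3$ to be centered elements of $\mathcal M$ then gives a dense set of mean pairs. Continuity of $N$ identifies the supremum as $\mathcal E_\alpha$. ∎
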